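\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\C{{\mathcal C}}
\def\V{{\mathcal V}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\Lip{{\rm Lip}}

\title{Pointwise Errors of Localized Kernel Interpolation without Minimal Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mason, Mhaskar, and Guo (arXiv:2110.01670) estimated the pointwise error of the empirical risk minimizer based on a localized kernel of width $1/N$. They require the minimal separation of the data to be a large multiple of $1/N$. We remove this requirement for the Laplace kernel. For arbitrary data on a subset of a Euclidean space, the error at $x$ in approximating a Lipschitz function $F$ is at most a constant times $(N\|F\|_\infty+\sqrt\kappa\,\|F\|_\Lip)\delta(x)$. Here $\delta(x)$ is the distance from $x$ to the data, and $\kappa$ counts the data near $x$. The factor $\sqrt\kappa$ is best possible, and no such estimate holds for smooth kernels. A refinement shows that the minimizer converges uniformly for all Lipschitz functions from random samples on an unknown manifold. For general admissible kernels, we sharpen the original estimates under the original hypotheses.
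\end{abstract}

\section{Introduction}

A model that fits its training data exactly should be accurate near the data and less reliable far from them. Mason, Mhaskar, and Guo \cite{MMG} quantified this for the span of the kernels $\Phi_N(\circ,y_j)$, where $y_1,\dots,y_M$ are the training points and $\Phi_N$ is localized at scale $1/N$. Their theorem needs only a Lipschitz target function and no smoothness of the underlying space.

Its main hypothesis is $N\ge C/\eta$, where $\eta$ is the minimal separation of the data and $C$ is a large constant. This is restrictive in two ways. First, a single pair of close points dictates the width of the kernel everywhere. Second, kernels this narrow hardly overlap, so the minimizer is close to zero between the data points and does not converge to the target.

In this paper we study the same minimizer with no condition linking $N$ and $\eta$. Our contributions are the following.
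\begin{itemize}
\item For the Laplace kernel $\exp(-N|x-y|)$, we prove an error estimate that is linear in the distance to the data, for every $N\ge1$ and every finite data set (Theorem~\ref{theo:main}). The minimal separation is replaced by a local count $\kappa$ of data points.
\item We show that the worst-case growth $\sqrt\kappa$ in this estimate is attained, already in the plane (Theorem~\ref{theo:sharp}).
\item We deduce uniform convergence, with a rate, for Lipschitz targets and random data on a manifold or a fractal set (Corollary~\ref{cor:random}).
\item For all the kernels and spaces allowed in \cite{MMG}, we replace the remainder in the original estimate by a smaller one, which vanishes at the data and is optimal for that class (Theorem~\ref{theo:general}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} recalls the setting of \cite{MMG}. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:examples} gives two examples showing their limits, and Section~\ref{sec:proofs} contains the proofs.

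\section{Related Works}\label{sec:related}

The closest work is \cite{MMG}, which builds on \cite{MP} and rests on diagonal dominance of the collocation matrix. The methods of \cite{Mh,MO} approximate on unknown manifolds by kernel averages, and do not minimize the empirical risk.

For positive definite kernels, the power function estimate \cite{WS} allows arbitrary data. For the Laplace kernel it gives an error of order $\sqrt{\delta(x)}$, provided the target lies in the native space, which on $\RR^Q$ is the Sobolev space of order $(Q+1)/2$. Higher rates for smoother targets are studied in \cite{KSW,HRW}. Lipschitz functions in dimension two or more need not lie in the native space.

The estimates for rougher targets in \cite{NWW,FW} involve the ratio of fill distance to minimal separation, and require Sobolev smoothness above half the dimension. For quasi-uniform data, the Lebesgue constants of Sobolev kernels are $O(\sqrt M)$ on domains \cite{DS}, and are bounded for intrinsic kernels on closed manifolds \cite{HNW}. Also for quasi-uniform data, \cite{EVH} proves $L^2$ convergence for continuous targets, and uniform convergence on intervals. Where \cite{HNW} applies, it gives a better rate than Corollary~\ref{cor:random}. We know of no earlier estimate of order $\delta(x)$ in several variables, for Lipschitz targets, that is independent of the separation. Our labels are noiseless. With noise, Laplace interpolation is inconsistent in fixed dimension \cite{RZ}.

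Two ideas in our proof come from elsewhere. Mayboroda and Maz'ya \cite{MM1,MM2} used integral inequalities with the weight $|z|^{-1}$ to study the Dirichlet problem for $(-\Delta)^m$ in arbitrary domains. In dimension $2m-1$ they obtain a bounded gradient for smooth right-hand sides. Lemma~\ref{lem:positive} is a dual counterpart of their inequality for the Laplace kernel. We prove it by a different method, using an algebraic identity for the covariance of L\'evy's Brownian motion. The iteration giving exponential decay in Lemma~\ref{lem:decay} is the standard hole-filling argument, applied to splines by Matveev and in \cite{HNW}.

\section{Technical Background}\label{sec:background}

\subsection{Least Squares with Localized Kernels}

\noindent\textbf{Constant convention.} \textit{We write $A\ls B$ if $A\le CB$, and $A\sim B$ if $A\ls B\ls A$. These constants, and those denoted by $c$ and $C$, are positive and may depend on the dimensions, on $S$, on the density $f_0$, and on the constants in the hypotheses. They never depend on $N$, the data, the target function, or the point of evaluation.}\medskip

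Let $\XX$ be a locally compact space with metric $\rho$, closed balls $\BB(x,r)$, and a measure $\mu^*$ satisfying
\begin{equation}\label{eq:balls}
\mu^*(\BB(x,r))\ls r^q\quad(r>0),\qquad \mu^*(\BB(x,r))\gs r^q\quad(0<r\le1).
\end{equation}
Comparing the measures of disjoint balls of radius $r/3$ gives the packing condition
\begin{equation}\label{eq:packing}
\#Y\ls(1+R/r)^q\quad\text{whenever $Y\subset\BB(x,R)$ has mutual distances $\ge r$, and $0<r\le1$.}
\end{equation}
We denote by $\Lip(\XX)$ the bounded Lipschitz functions, and by $\|F\|_\Lip$ the Lipschitz constant. For $S>q\ge1$, a family of symmetric kernels $\Phi_N$ is \textbf{admissible} if
\begin{equation}\label{eq:admissible}
|\Phi_N(x,y)|\ls\frac{N^q}{\max(1,N\rho(x,y))^S},\qquad |\Phi_N(y,y)|\sim N^q,\qquad |\Phi_N(x,y)-\Phi_N(x',y)|\ls N^{q+1}\rho(x,x').
\end{equation}
For a nonempty set $\C=\{y_1,\dots,y_M\}\subset\XX$, put
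$$
\delta(x)=\min_j\rho(x,y_j),\qquad \eta=\min\Big(1,\min_{j\ne k}\rho(y_j,y_k)\Big),\qquad \V(\C)={\sf span}\{\Phi_N(\circ,y_j)\}_{j=1}^M .
$$
The \textbf{empirical risk minimizer} $P_EF$ minimizes $\sum_j|F(y_j)-P(y_j)|^2$ over $P\in\V(\C)$. For a probability measure $\tau$, the \textbf{theoretical loss minimizer} $P_TF$ minimizes $\int|F-P|^2d\tau$ over the same space.

\begin{theorem}[{\cite[Theorem 4.1]{MMG}}]\label{theo:old}
Assume \eqref{eq:balls} and \eqref{eq:admissible}, and let $F\in\Lip(\XX)$. If $N\ge C/\eta$, then $P_EF$ is unique, interpolates $F$ on $\C$, and satisfies\footnote{We have restored the factor $\|F\|_\infty$ next to $N$, which homogeneity requires, and written the condition on $N$ as it is used in the proof in \cite{MMG}.}
\begin{align}
|P_EF(x)|&\ls\|F\|_\infty(N\eta)^{-S}, &&\delta(x)>\eta/3,\label{eq:oldfar}\\
|F(x)-P_EF(x)|&\ls(N\|F\|_\infty+\|F\|_\Lip)\delta(x)+\|F\|_\infty(N\eta)^{q-S}, &&\delta(x)\le\eta/3.\label{eq:oldnear}
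\end{align}
\end{theorem}

\noindent\textbf{Motivation.} \textit{For $M$ random points, $\eta$ is typically of order $M^{-2/q}$, while $\delta(x)$ is typically of order $M^{-1/q}$. So \eqref{eq:oldfar} applies on almost all of $\XX$, and says that $P_EF$ is small there. Good approximation needs $N\delta(x)$ to be small, which means $N\ll1/\eta$.}

\subsection{The Laplace Kernel}\label{sec:laplace}

For $\XX\subset\RR^Q$ with the Euclidean metric, the \textbf{Laplace kernel} $\Phi_N(x,y)=N^q\exp(-N|x-y|)$ is admissible for every $S$. With $m=(Q+1)/2$ and a constant $\gamma>0$, we have \cite[Chapter I]{SW}
\begin{equation}\label{eq:fourier}
t^{-1}e^{-t|z|}=\gamma\int_{\RR^Q}\frac{e^{iz\cdot\xi}}{(t^2+|\xi|^2)^m}\,d\xi,\qquad t>0.
\end{equation}
Hence $K(y,z)=e^{-|y-z|}$ is strictly positive definite. For every $N$ and $\C$, the minimizer $P_EF$ is therefore the unique interpolant from $\V(\C)$. If $Q$ is odd, \eqref{eq:fourier} also shows that $K$ is the reproducing kernel of $H=W^{m,2}(\RR^Q)$, with the inner product
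\begin{equation}\label{eq:inner}
\langle u,v\rangle=\sum_{|\alpha|\le m}c_\alpha\int D^\alpha u\,D^\alpha v .
\end{equation}
The constants $c_\alpha>0$ are proportional to the coefficients of $\xi^{2\alpha}$ in $(1+|\xi|^2)^m$.

\section{Theoretical Results}\label{sec:results}

In place of the minimal separation, we use the \textbf{crowding number}
\begin{equation}\label{eq:kappa}
\kappa_N(x)=1+\sup_{R\ge1}R^{-q}\,\#\big(\C\cap\BB(x,R/N)\big).
\end{equation}
It is a pointwise version of the regularity norm of the counting measure in \cite[Section 6]{MMG}. It never exceeds $M+1$, however close the data points are to each other.

\begin{theorem}\label{theo:main}
Let $\XX\subset\RR^Q$, with the Euclidean metric, satisfy \eqref{eq:packing} for some real $q>1$. Let $\Phi_N$ be the Laplace kernel, $N\ge1$, and let $\C\subset\XX$ be any nonempty finite set. Let $F\in\Lip(\XX)$, $x\in\XX$, $\delta=\delta(x)$, and $\kappa=\kappa_N(x)$.

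If $0<N\delta\le1$ and $J=1+\log(1/(N\delta))$, then
\begin{equation}\label{eq:near}
|F(x)-P_EF(x)|\ls\Big\{N\|F\|_\infty+\kappa^{\frac{q-1}{2q}}\min(\kappa,J)^{\frac1{2q}}\|F\|_\Lip\Big\}\delta .
\end{equation}
If $N\delta>1$, then
\begin{equation}\label{eq:far}
|P_EF(x)|\ls e^{-cN\delta}\Big\{\|F\|_\infty+\kappa^{\frac{q-1}{2q}}N^{-1}\|F\|_\Lip\Big\}.
\end{equation}
In particular, for every $x\in\XX$,
\begin{equation}\label{eq:simple}
|F(x)-P_EF(x)|\ls\big(N\|F\|_\infty+\sqrt{\kappa}\,\|F\|_\Lip\big)\delta .
\end{equation}
The constants depend only on $Q$, $q$, and the constant in \eqref{eq:packing}.
\end{theorem}

\begin{rem}{\rm
The theorem covers compact connected smooth submanifolds of $\RR^Q$, on which the geodesic and Euclidean distances are equivalent. The minimizer uses no information about the manifold. Since \eqref{eq:packing} persists when $q$ is increased, curves are covered with any $q>1$. Every subset of $\RR^Q$ satisfies \eqref{eq:packing} with exponent $Q$.}
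\end{rem}

\begin{rem}{\rm
If $N\eta\ge1$, then $\kappa\ls1$ by \eqref{eq:packing}. Thus \eqref{eq:simple} gives \eqref{eq:oldnear} without its last term. In this case the data also have a Lipschitz extension with the same bound and with Lipschitz constant at most $2N\|F\|_\infty$. Applied to that extension, \eqref{eq:far} replaces the polynomial decay in \eqref{eq:oldfar} by exponential decay.}
\end{rem}

The term $N\|F\|_\infty\delta$ is needed even for $M=1$ and $F\equiv1$, where the error is $1-e^{-N\delta}$. The next theorem shows that $\sqrt\kappa$ in \eqref{eq:simple} cannot be replaced by any function of smaller order.

\begin{theorem}\label{theo:sharp}
Let $\XX$ be the closed unit disc in $\RR^2$, and $\Phi_N$ the Laplace kernel. For every $N\ge1$ and every integer $n\ge1$, there exist a set $\C$ of $n+1$ points, a point $x\notin\C$, and $F$ with $N\|F\|_\infty+\|F\|_\Lip\le2$, such that
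$$
|F(x)-P_EF(x)|\ge\tfrac12\sqrt n\,\delta(x).
$$
\end{theorem}

Since $N$ is now free, it can be chosen to balance the two terms in \eqref{eq:near}.

\begin{cor}\label{cor:random}
Let $\XX\subset\RR^Q$ be compact and satisfy \eqref{eq:balls} with $q>1$. Let $y_1,\dots,y_M$ be independent samples from $d\tau=f_0\,d\mu^*$, where $f_0\sim1$. Use the Laplace kernel with $N=M^{(q-1)/(q(q+1))}$. For large $M$, with probability at least $1-1/M$, all $F\in\Lip(\XX)$ satisfy
$$
\|F-P_EF\|_\infty\ls M^{-\frac{2}{q(q+1)}}(\log M)^{\frac3{2q}}\big(\|F\|_\infty+\|F\|_\Lip\big).
$$
\end{cor}

Section~\ref{sec:smooth} shows that a separation condition cannot be dropped for all admissible kernels. When it is kept, the conclusions of \cite{MMG} can still be improved.

\begin{theorem}\label{theo:general}
Assume \eqref{eq:balls} and \eqref{eq:admissible}, and let $F\in\Lip(\XX)$. If $N\ge C/\eta$, then for every $x\in\XX$, with $\delta=\delta(x)$,
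\begin{align}
|P_EF(x)|&\ls\|F\|_\infty\frac{(1+\delta/\eta)^q}{\max(1,N\delta)^S},\label{eq:genfar}\\
|F(x)-P_EF(x)|&\ls(N\|F\|_\infty+\|F\|_\Lip)\delta+\|F\|_\infty(N\delta)^{1-q/S}(N\eta)^{-q}.\label{eq:gennear}
\end{align}
Suppose also that $d\tau=f_0\,d\mu^*$, where $f_0\sim1$ is uniformly continuous. Put $\Psi_N(x,y)=\int\Phi_N(x,z)\Phi_N(y,z)\,d\tau(z)$, and let $y_\ell$ be a data point nearest to $x$. Then
\begin{equation}\label{eq:genT}
\left|P_TF(x)-\frac{\Phi_N(x,y_\ell)}{\Psi_N(y_\ell,y_\ell)}\int\Phi_N(y_\ell,z)F(z)\,d\tau(z)\right|\ls\|F\|_\infty(N\eta)^{-S}.
\end{equation}
\end{theorem}

\begin{rem}{\rm
By Young's inequality, $(N\delta)^{1-q/S}(N\eta)^{-q}\le N\delta+(N\eta)^{-S}$. So \eqref{eq:gennear} improves the exponent $q-S$ in \eqref{eq:oldnear} to $-S$, and it vanishes at the data. Likewise, the remainder in \eqref{eq:genT} has exponent $-S$, where the estimate in \cite[Theorem 4.2]{MMG} has $q-S$.}
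\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Smooth Kernels Need Separation}\label{sec:smooth}

Let $\XX=\RR$ and fix $N$. Suppose the kernel is a multiple of $\phi(x-y)$, where $\phi\in C^4(\RR)$ is even, $\phi(0)=1$, and $\phi$ tends to $0$ at infinity. This includes the Gaussian and the Hermite kernels of \cite{Mh,MMG}. Take $\C=\{-t,0,t\}$ and $F(z)=\min(|z|,t)$. Then $\kappa\le4$, $\|F\|_\infty=t$, and $\|F\|_\Lip=1$.

If $P\in\V(\C)$ interpolates $F$, so does its even part. That part vanishes at $0$, so it equals $ag_t$ for some $a$, where
$$
g_t(z)=\phi(z-t)+\phi(z+t)-2\phi(t)\phi(z).
$$
Taylor's formula gives $g_t(t)=O(t^4)$, so $|a|\gs t^{-3}$. It also gives $t^{-2}g_t(x)\to\phi''(x)-\phi''(0)\phi(x)$ as $t\to0$. This limit is nonzero for some $x$, since no nonzero even solution of $\phi''=\text{const}\cdot\phi$ tends to $0$. For that $x$ and small $t$, we get $\max(|P(x)|,|P(-x)|)\gs1/t$. Thus \eqref{eq:simple} fails for such interpolants, with any function of $\kappa$ in place of $\sqrt\kappa$.

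\subsection{The Remainder for Admissible Kernels}

Let $\XX=\RR^q$, $N\ge\beta\ge2$, and $\Phi_N(x,y)=N^q\phi(N(x-y))$, where
$$
\phi(z)=\max(1-|z|,0)+\min\big({\rm dist}(z,\beta\ZZ^q),(1+|z|)^{-S}\big).
$$
This family is admissible, with constants independent of $\beta$. Let $\C$ be the part of $(\beta/N)\ZZ^q$ in a sufficiently large ball about $0$, so that $N\eta=\beta$. The collocation matrix is $N^q$ times the identity. For $F\equiv1$ and $0<t=N|x|\le(2\beta)^{-S}$, we have $t=N\delta(x)$ and
$$
P_EF(x)-1\ge t\cdot\#\{k\in\ZZ^q\setminus\{0\}:(2+\beta|k|)^{-S}\ge t\}\gs t^{1-q/S}\beta^{-q}.
$$
So the last term in \eqref{eq:gennear} cannot be reduced within the class of admissible kernels.

\section{Proofs}\label{sec:proofs}

We begin with Theorem~\ref{theo:main}. Dilating by $N$, we may take $N=1$. This preserves \eqref{eq:packing}, and the Lipschitz constant of $F$ becomes $L=\|F\|_\Lip/N$. We may assume $L>0$, since any upper bound for the Lipschitz constant will serve. Adding coordinates, we may assume that $Q\ge3$ is odd, so that $m=(Q+1)/2\ge2$ is an integer. We extend $F$ to $\RR^Q$ with the same supremum and Lipschitz constant, by McShane's extension and truncation.

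Let $K$ and $H$ be as in Section~\ref{sec:laplace}. We write $\|u\|$ for the norm of $H$, and $\|u\|_A$ when the integrals in \eqref{eq:inner} are restricted to $A$. Fix $x\notin\C$ and let $Z=\C\cup\{x\}$. The error functional and its representer are
$$
\lambda(u)=u(x)-P_Eu(x)=\sum_{z\in Z}\lambda_zu(z),\qquad \Gamma=\sum_{z\in Z}\lambda_zK(\circ,z).
$$
Here $\lambda_x=1$, and $\lambda(u)=\langle\Gamma,u\rangle$ for $u\in H$. Since $\lambda$ annihilates $\V(\C)$, the function $\Gamma$ vanishes on $\C$, and it is the component of $K(\circ,x)$ orthogonal to $\V(\C)$. If $y_\ell$ is a data point nearest to $x$, it follows that
\begin{equation}\label{eq:power}
\Gamma(x)=\|\Gamma\|^2\le\|K(\circ,x)-e^{-\delta}K(\circ,y_\ell)\|^2=1-e^{-2\delta}\le\min(1,2\delta).
\end{equation}

This is the classical bound $\|\Gamma\|\ls\sqrt\delta$. The next lemma gains the missing factor $\sqrt\delta$. We put
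$$
K_0(y,z)=K(y,z)-e^{-|y|-|z|}.
$$
Then $\langle K_0(\circ,z),u\rangle=u(z)$ for all $u\in H$ with $u(0)=0$, and $\langle K_0(\circ,y),K_0(\circ,z)\rangle=K_0(y,z)$.

\begin{lemma}\label{lem:positive}
If the origin is a point of $\C$ nearest to $x$, then
\begin{equation}\label{eq:positive}
\frac12\sum_{y,z\in Z}\lambda_y\lambda_zK_0(y,z)^2+\lambda\big(|z|e^{-|z|}\big)^2+\sum_{i=1}^Q\lambda\big(z_ie^{-|z|}\big)^2\le4\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
For symmetric kernels, write $A\succeq A'$ if $A-A'$ is positive semidefinite. All products of kernels below are pointwise. By Schur's theorem, they preserve positive semidefiniteness. Put
$$
a(y,z)=|y|+|z|,\qquad B(y,z)=\tfrac12\big(|y|+|z|-|y-z|\big).
$$

We first show that $2B\succeq K_0\succeq0$. The second relation holds because $K_0$ is a Gram kernel. Both $B$ and $K_0$ vanish when an argument is $0$. So it suffices to test the first relation on finitely supported coefficients $\nu_y$ with $\sum\nu_y=0$. For these, \eqref{eq:fourier} gives
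$$
2\sum\nu_y\nu_zB(y,z)=\lim_{t\downarrow0}\sum\nu_y\nu_z\,t^{-1}e^{-t|y-z|}\ge\sum\nu_y\nu_zK(y,z)\ge\sum\nu_y\nu_zK_0(y,z).
$$

Next, $B(a-B)=(a^2-|y-z|^2)/4$, which is the identity
\begin{equation}\label{eq:identity}
aB=B^2+\tfrac12\big(|y||z|+y\cdot z\big).
\end{equation}
Also $K_0=e^{-a}(e^{2B}-1)=BW$, where
$$
W=e^{-a}\sum_{k\ge1}\frac{2^kB^{k-1}}{k!}\succeq2e^{-a}.
$$
Multiplying \eqref{eq:identity} by $W$, we obtain
\begin{equation}\label{eq:order}
aK_0=BK_0+\tfrac12\big(|y||z|+y\cdot z\big)W\succeq\tfrac12K_0^2+\big(|y||z|+y\cdot z\big)e^{-|y|-|z|}.
\end{equation}

We test \eqref{eq:order} on the coefficients $\lambda_z$. The right side gives the left side of \eqref{eq:positive}. Since $\Gamma(0)=0$, we have $\sum_z\lambda_zK_0(y,z)=\Gamma(y)$. So the left side of \eqref{eq:order} gives
$$
2\sum_{y\in Z}\lambda_y|y|\,\Gamma(y)=2\delta\,\Gamma(x)\le4\delta^2,
$$
because $\Gamma$ vanishes on $\C$ and satisfies \eqref{eq:power}.
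\end{proof}

\begin{lemma}\label{lem:weighted}
Let the origin be a point of $\C$ nearest to $x$, and put $\varrho(z)=\min(|z|,1)$.

{\rm(a)} If $u$ is continuous, $u(0)=0$, and $u$ is locally in $W^{m,2}$ away from $0$, then
\begin{equation}\label{eq:weighted}
\lambda(u)^2\ls\delta^2\sum_{|\alpha|\le m}\int\varrho^{2|\alpha|-Q-2}|D^\alpha u|^2 .
\end{equation}

{\rm(b)} If $u\in H$ is of class $C^m$ on $\{|z|\le2\}$, then
$$
|\lambda(u)|\ls\delta\Big(\|u\|+\max_{|\alpha|\le m,\,|z|\le2}|D^\alpha u(z)|\Big).
$$
\end{lemma}

\begin{proof}
(a) Take a Whitney partition of unity $\{\phi_i\}$ on $\RR^Q\setminus\{0\}$ adapted to $\varrho$. Thus $\phi_i$ is smooth and supported in a ball $B_i$ with center $\zeta_i$ and radius $r_i=\varrho(\zeta_i)/4$, we have $|D^\alpha\phi_i|\ls r_i^{-|\alpha|}$, and each $B_i$ meets boundedly many others. Let $u_i=\phi_iu$. Let $v_i$ be a rescaled smooth bump, equal to $1$ on $B_i$ and supported in the doubled ball. Both $u_i$ and $v_i$ belong to $H$ and vanish at $0$. By Leibniz's rule,
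\begin{equation}\label{eq:pieces}
\|v_i\|^2\ls r_i^{Q-2m}=r_i^{-1},\qquad \|u_i\|^2\ls\sum_{|\alpha|\le m}r_i^{2|\alpha|-2m}\int_{B_i}|D^\alpha u|^2 .
\end{equation}
On $Z$ we have $u=\sum u_iv_i$, summed over the finitely many $i$ for which $B_i$ meets $Z$. Hence, in the Hilbert space $H\otimes H$,
$$
\lambda(u)=\Big\langle\sum_{z\in Z}\lambda_zK_0(\circ,z)\otimes K_0(\circ,z),\ \sum_iu_i\otimes v_i\Big\rangle .
$$
By Lemma~\ref{lem:positive}, the first factor has squared norm at most $8\delta^2$. By \eqref{eq:inner}, $\langle u_i,u_j\rangle=0$ unless $B_i$ meets $B_j$. So the second factor has squared norm $\ls\sum_i\|u_i\|^2\|v_i\|^2$. Now \eqref{eq:weighted} follows from \eqref{eq:pieces}, since $2m+1=Q+2$ and $\varrho\sim r_i$ on $B_i$.

(b) Normalize the expression in parentheses to be $1$, and let
$$
p(z)=\big[u(0)(1+|z|)+\nabla u(0)\cdot z\big]e^{-|z|}.
$$
Since $\lambda(e^{-|z|})=0$, Lemma~\ref{lem:positive} gives $|\lambda(p)|\ls\delta$. The difference $w=u-p$ equals
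$$
\big[u-u(0)-\nabla u(0)\cdot z\big]+u(0)\big[1-(1+|z|)e^{-|z|}\big]+(\nabla u(0)\cdot z)\big[1-e^{-|z|}\big].
$$
Therefore $|D^\alpha w(z)|\ls|z|^{2-|\alpha|}$ for $0<|z|\le1$ and $|\alpha|\le m$. On the unit ball, the integrands in \eqref{eq:weighted} for $w$ are then $\ls|z|^{2-Q}$, which is integrable. Also $\|w\|_{\{|z|\ge1\}}\ls1$. Part (a) gives $|\lambda(w)|\ls\delta$.
\end{proof}

\begin{lemma}\label{lem:decay}
For $R\ge5$,
$$
\|\Gamma\|_{\{|z-x|\ge R\}}\ls\min(1,\delta)\,e^{-cR}.
$$
If $\delta>1$, this holds for all $R\ge0$.
\end{lemma}

\begin{proof}
Put $E(R)=\|\Gamma\|^2_{\{|z-x|\ge R\}}$. For $R\ge1$, let $\theta_R$ be smooth, equal to $0$ for $|z-x|\le R$ and to $1$ for $|z-x|\ge R+1$, with derivatives bounded uniformly in $R$. Since $\theta_R\Gamma$ vanishes on $Z$,
$$
0=\lambda(\theta_R\Gamma)=\langle\Gamma,\theta_R\Gamma\rangle\ge E(R+1)-C\big(E(R)-E(R+1)\big).
$$
Thus $E(R+1)\le\frac C{C+1}E(R)$. If $\delta>1$, this and \eqref{eq:power} prove the lemma.

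If $\delta\le1$, it remains to show that $E(5)\ls\delta^2$. Place the origin at a data point nearest to $x$. Let $\theta$ be smooth, equal to $0$ for $|z|\le3$ and to $1$ for $|z|\ge4$. Multiplication by $\theta$ is bounded on $H$; let $T$ be its adjoint. For $v\in H$,
$$
(Tv)(y)=\langle v,\theta K(\circ,y)\rangle .
$$
For $|y|<3$, the function $\theta(z)K(z,y)$ is smooth in both variables and decays exponentially in $z$, together with all its derivatives. Hence $Tv$ is smooth on $\{|y|\le2\}$, and its derivatives of order at most $m$ are $\ls\|v\|$ there. Lemma~\ref{lem:weighted}(b) gives
$$
|\langle\theta\Gamma,v\rangle|=|\lambda(Tv)|\ls\delta\|v\|.
$$
So $\|\theta\Gamma\|\ls\delta$. Since $\theta=1$ for $|z-x|\ge5$, we get $E(5)\ls\delta^2$.
\end{proof}

A Lipschitz function need not belong to $H$, but only its values on $Z$ matter. The next lemma extends those values at a cost depending on their number and not on their separation. For $0<s\le1$, put
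$$
[u]_s^2=\sum_{|\alpha|\le m}s^{2|\alpha|-2m}\int|D^\alpha u|^2 .
$$
Then $\|u\|\ls[u]_s$. Also $[\psi u]_s\ls[u]_s$ whenever $|D^\alpha\psi|\ls s^{-|\alpha|}$ for $|\alpha|\le m$.

\begin{lemma}\label{lem:extension}
Let $0<s\le1$ and $R\ge s$. Let $Y\subset\XX$ consist of $n$ points in a ball of radius $R$ centered in $\XX$. Let $f:\RR^Q\to\RR$ satisfy $|f|\le s$ and $\|f\|_\Lip\le1$. Then there is $G\in H$ with $G=f$ on $Y$ and
$$
[G]_s^2\ls R\,n^{1-1/q}.
$$
\end{lemma}

\begin{proof}
If $n=0$, take $G=0$. Otherwise, let $t_k=2^{-k}s$, and let $f_k$ be a standard mollification of $f$ at scale $t_k$. Put $d_0=f_0$ and $d_k=f_k-f_{k-1}$ for $k\ge1$. Then $\sum_kd_k=f$ and $|D^\alpha d_k|\ls t_k^{1-|\alpha|}$.

Let $\omega_k$ be the indicator of the $t_k/2$-neighborhood of $Y$, mollified at scale $t_k/2$. It equals $1$ on $Y$, is supported within distance $t_k$ of $Y$, and satisfies $|D^\alpha\omega_k|\ls t_k^{-|\alpha|}$. By \eqref{eq:packing}, a maximal $t_k$-separated subset of $Y$ has $\ls\min(n,(R/t_k)^q)$ points. The support of $\omega_k$ thus has volume $\ls t_k^Q\min(n,(R/t_k)^q)$. Since $t_k\le s$ and $2-2m+Q=1$,
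$$
[\omega_kd_k]_s^2\ls t_k\min\big(n,(R/t_k)^q\big).
$$
As $q>1$, the right side decreases geometrically as $t_k$ moves away from $Rn^{-1/q}$ in either direction. Hence $\sum_k[\omega_kd_k]_s\ls(Rn^{1-1/q})^{1/2}$. The series $G=\sum_k\omega_kd_k$ converges in $H$, and therefore pointwise, and it equals $f$ on $Y$.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{theo:main}.}
If $\delta\le1$, place the origin at a data point nearest to $x$. If $\delta>1$, place it at $x$. In both cases $|x|\le1$, so \eqref{eq:kappa} gives
\begin{equation}\label{eq:count}
\#\big(Z\cap\{|z|\le2r\}\big)\ls\kappa r^q,\qquad r\ge1 .
\end{equation}
From now on, $r$ ranges over integer powers of $2$. Fix a smooth $\chi$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Put $\chi_r=\chi(\circ/r)$ and $\psi_r=\chi_r-\chi_{r/2}$. Then $\psi_r$ is supported in $A_r=\{r/2\le|z|\le2r\}$. Let $n_r=\#(Z\cap A_r)$.

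Let $F_0$ be a standard mollification of $F$ at scale $1$, and $F_1=F-F_0$. Then
$$
|D^\alpha F_0|\ls\|F\|_\infty,\qquad |F_1|\le\min(L,2\|F\|_\infty),\qquad \|F_1\|_\Lip\le2L .
$$
Write $\Theta=\|F\|_\infty+L\kappa^{(q-1)/(2q)}$.

\smallskip\noindent\emph{Step 1: large shells.}
For $r\ge1$, apply Lemma~\ref{lem:extension} with $s=1$, $R=2r$, $Y=Z\cap A_r$, and $f=F_1/(2L)$. The function $U_r=\psi_r(F_0+2LG)$ is supported in $A_r$ and equals $\psi_rF$ on $Z$. By \eqref{eq:count}, $\|U_r\|\ls r^{(Q+q)/2}\Theta$. Lemma~\ref{lem:decay} now gives
\begin{equation}\label{eq:shell}
|\lambda(\psi_rF)|\le\|\Gamma\|_{A_r}\|U_r\|\ls\min(1,\delta)\,e^{-cr/2}\,r^{(Q+q)/2}\,\Theta .
\end{equation}
This holds for $r\ge16$ if $\delta\le1$, and for $r\ge1$ if $\delta>1$.

Suppose $\delta>1$. Then $\sum_{r\ge1}\psi_r$ equals $1$ on $\C$ and $0$ at $x$, so $-P_EF(x)=\sum_{r\ge1}\lambda(\psi_rF)$. The terms with $2r<\delta$ vanish. Summing \eqref{eq:shell} over the others proves \eqref{eq:far}, with a smaller $c$.

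\smallskip\noindent\emph{Step 2: the smooth part.}
Suppose now that $\delta\le1$, and put $g=F_1-F_1(0)$. We have
$$
\lambda(F)=\sum_{r\ge16}\lambda(\psi_rF)+\lambda\big(\chi_8(F_0+F_1(0))\big)+\lambda(\chi_8g).
$$
The sum is $\ls\delta\Theta$ by \eqref{eq:shell}. The middle term is $\ls\delta\|F\|_\infty$ by Lemma~\ref{lem:weighted}(b). It remains to estimate $\lambda(\chi_8g)$.

\smallskip\noindent\emph{Step 3: small shells.}
Let $r_0\le1$ be the power of $2$ with $\delta\le r_0<2\delta$. Put $Y_{r_0}=Z\cap\{|z|\le2r_0\}$, and $Y_r=Z\cap A_r$ for $r_0<r\le8$. On $Y_r$ we have $|g|\le4Lr$. Truncate $g$ to the interval $[-4Lr,4Lr]$, divide by $32L$, and apply Lemma~\ref{lem:extension} with $s=s_r=\min(r,1)$ and $R=2r$. Multiplying back by $32L$, we obtain $G_r\in H$ with
\begin{equation}\label{eq:Gr}
G_r=g\ \text{ on }Y_r,\qquad [G_r]_{s_r}^2\ls L^2\,r\,(\#Y_r)^{1-1/q}.
\end{equation}
On $Z$, therefore,
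$$
\chi_8g=\chi_{r_0}G_{r_0}+u,\qquad u=\sum_{r_0<r\le8}\psi_rG_r .
$$
By \eqref{eq:power}, \eqref{eq:count}, and \eqref{eq:Gr},
$$
|\lambda(\chi_{r_0}G_{r_0})|\ls\sqrt\delta\,[G_{r_0}]_{r_0}\ls\delta L\kappa^{(q-1)/(2q)}.
$$
The function $u$ vanishes near $0$. On $A_r$ we have $\varrho\sim s_r\sim r$, and each point lies in at most three shells. Lemma~\ref{lem:weighted}(a) and \eqref{eq:Gr} give
$$
\lambda(u)^2\ls\delta^2\sum_{r_0<r\le8}r^{-1}[G_r]_{s_r}^2\ls\delta^2L^2\sum_{r_0<r\le8}n_r^{1-1/q}.
$$
The last sum has $\ls J$ terms, and $\sum n_r\ls\kappa$ over the same range by \eqref{eq:count}. So it has $\ls\min(\kappa,J)$ nonzero terms. By H\"older's inequality, it is $\ls\kappa^{1-1/q}\min(\kappa,J)^{1/q}$.

Collecting the estimates and undoing the dilation proves \eqref{eq:near}. Finally, \eqref{eq:simple} follows from \eqref{eq:near} if $0<N\delta\le1$, from \eqref{eq:far} if $N\delta>1$, and from interpolation if $\delta=0$.
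\qed

\noindent{\sc Proof of Theorem~\ref{theo:sharp}.}
After dilation, we may take $N=1$. The data will lie at widely separated scales about the center of the disc. In the limit, interpolation then reduces to Kaczmarz's iteration in $\RR^3$.

Put $f_j=(-1)^{j-1}$ and $w_0=0\in\RR^3$. For $j=1,\dots,n$, we choose a unit vector $u_j\in\RR^2$ so that $v_j=(1,u_j)/\sqrt2$ is orthogonal to $w_{j-1}$, and we set $w_j=w_{j-1}+f_jv_j$. To see that this is possible, write $w_{j-1}=(\omega,w')$. By induction, $|w_{j-1}|^2=j-1$ and $\omega\in\{0,1/\sqrt2\}$. Hence $|w'|\ge\omega$, and the equation $u_j\cdot w'=-\omega$ has a unit solution.

Finally, write $w_n=(\omega,w')$, and put $u_{n+1}=w'/|w'|$ and $v_{n+1}=(1,u_{n+1})/\sqrt2$. Then
\begin{equation}\label{eq:kaczmarz}
v_{n+1}\cdot w_n=(\omega+|w'|)/\sqrt2\ge\sqrt{n/2}.
\end{equation}

For small $t>0$, let $y_j=t^ju_j$, $\C=\{0,y_1,\dots,y_n\}$, and $x=y_{n+1}$. Then $\delta(x)=t^{n+1}$. Define $F(0)=F(x)=0$, and $F(y_j)=f_jt^j$ for $1\le j\le n$. These values are bounded by $t$ and have Lipschitz constant at most $(1+t)/(1-t)$. Extend $F$ with the same bounds.

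Since $P_EF(0)=0$, we can write $P_EF=\frac12\sum_{k=1}^na_kK_0(\circ,y_k)$. Recall that $K_0=e^{-|y|-|z|}(e^{2B}-1)$, and note that $0\le B(y,z)\le\min(|y|,|z|)$. As $t\to0$, we obtain
$$
\frac{K_0(y_j,y_k)}{2|y_j|}\longrightarrow
\begin{cases}
(1+u_j\cdot u_k)/2=v_j\cdot v_k,&k<j,\\
1,&k=j,\\
0,&k>j.
\end{cases}
$$
The interpolation conditions, divided by $|y_j|$, thus converge to the invertible triangular system
$$
a_j+\sum_{k<j}(v_j\cdot v_k)\,a_k=f_j,\qquad j=1,\dots,n.
$$
Its solution is $a_j=f_j$, because $v_j\cdot w_{j-1}=0$. Consequently $P_EF(x)/\delta(x)\to v_{n+1}\cdot w_n$. By \eqref{eq:kaczmarz}, any sufficiently small $t$ proves the theorem.
\qed

\noindent{\sc Proof of Corollary~\ref{cor:random}.}
The samples are almost surely distinct. Let $h=(A\log M/M)^{1/q}$, with a large constant $A$. For large $M$, we have $2Nh\le1$. A maximal $h$-separated subset of $\XX$ has $\ls M$ points, and the balls of radius $h$ about them cover $\XX$. The number of samples in each ball is binomial, with mean $\sim A\log M$. By Chernoff's inequality and a union bound, if $A$ is large enough, all these numbers lie between half and twice their means with probability at least $1-1/M$.

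On this event, $\delta(x)\le2h$ for all $x$. By \eqref{eq:packing}, every ball of radius $r\ge h$ contains $\ls Mr^q$ samples. Hence $\kappa\ls M/N^q$, and our choice of $N$ gives $\kappa^{(q-1)/(2q)}\ls N$. The function $t(1+\log(1/t))^{1/(2q)}$ increases on $(0,1]$, so $\delta J^{1/(2q)}\ls h(\log M)^{1/(2q)}$. Now \eqref{eq:near} bounds the error by a constant times $Nh(\log M)^{1/(2q)}(\|F\|_\infty+\|F\|_\Lip)$, which is the assertion.
\qed

\noindent{\sc Proof of Theorem~\ref{theo:general}.}
Summing over dyadic shells and using \eqref{eq:packing}, we get, for $z\in\XX$ and $R\ge\eta/2$,
\begin{equation}\label{eq:tail}
\sum_{k:\,\rho(z,y_k)\ge R}\big(N\rho(z,y_k)\big)^{-S}\ls(NR)^{-S}(R/\eta)^q .
\end{equation}
Put $\phi_k=\Phi_N(\circ,y_k)/\Phi_N(y_k,y_k)$. The matrix $[\phi_k(y_j)]$ has unit diagonal. By \eqref{eq:tail}, its absolute off-diagonal row sums are $\ls(N\eta)^{-S}$, and so at most $1/2$ if $C$ is large. Thus $P_EF=\sum b_k\phi_k$ with $|b_k|\le2\|F\|_\infty$.

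Let $y_\ell$ be nearest to $x$. For $k\ne\ell$, we have $\rho(x,y_k)\ge\rho(y_\ell,y_k)/2\ge\eta/2$. Applying \eqref{eq:tail} to these terms with $R=\max(\delta,\eta/2)$, and \eqref{eq:admissible} to the term $k=\ell$, gives \eqref{eq:genfar}.

If $N\delta\ge1$, then \eqref{eq:genfar} gives $|P_EF(x)|\ls\|F\|_\infty$, and \eqref{eq:gennear} follows. If $0<N\delta<1$, take $R=\max(\eta,N^{-1}(N\delta)^{-1/S})$. There are $\ls(R/\eta)^q$ data points within distance $R$ of $y_\ell$, and each has $|\phi_k(x)-\phi_k(y_\ell)|\ls N\delta$. For the other points, we use \eqref{eq:tail} at $x$ and at $y_\ell$, together with $(NR)^{-S}\le N\delta$. This gives
$$
\sum_k|\phi_k(x)-\phi_k(y_\ell)|\ls N\delta\,(R/\eta)^q\le N\delta+(N\delta)^{1-q/S}(N\eta)^{-q}.
$$
Since $P_EF(y_\ell)=F(y_\ell)$ and $|F(x)-F(y_\ell)|\le\|F\|_\Lip\delta$, we obtain \eqref{eq:gennear}.

For \eqref{eq:genT}, we use two facts from \cite[Lemmas 6.2 and 6.4]{MMG}: under our hypotheses, $\sup_y\int|\Phi_N(y,z)|\,d\mu^*(z)\ls1$, and the family $\Psi_N$ is admissible. The coefficients of $P_TF=\sum a_k\Phi_N(\circ,y_k)$ solve
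$$
\sum_ka_k\Psi_N(y_j,y_k)=g_j,\qquad g_j=\int\Phi_N(y_j,z)F(z)\,d\tau(z),\qquad |g_j|\ls\|F\|_\infty .
$$
The same row sum estimate, applied to $\Psi_N$, gives $|a_k|\ls N^{-q}\|F\|_\infty$. It then gives $|a_\ell\Psi_N(y_\ell,y_\ell)-g_\ell|\ls\|F\|_\infty(N\eta)^{-S}$. By \eqref{eq:tail}, the terms $k\ne\ell$ contribute $\ls\|F\|_\infty(N\eta)^{-S}$ to $P_TF(x)$. As $|\Phi_N(x,y_\ell)|\ls\Psi_N(y_\ell,y_\ell)$, this proves \eqref{eq:genT}.
\qed

\section{Conclusions}

For the Laplace kernel, the pointwise error of the empirical risk minimizer is controlled by the distance to the data and the number of nearby data points. No minimal separation is needed, and the worst-case dependence on that number is exactly a square root. This allows wide kernels, for which the minimizer converges uniformly. For general admissible kernels, the separation condition must stay, and we have found the optimal remainder in the error estimate.

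Several questions remain. We have not removed the separation condition for the theoretical loss minimizer. We do not know whether the exponent $(q-1)/(2q)$ in \eqref{eq:near} is sharp when $\kappa$ is much larger than $J$. The rate in Corollary~\ref{cor:random} is slower than that of the nearest neighbor rule, and we do not claim that it is the best possible for $P_E$. Finally, the constants in Theorem~\ref{theo:main} depend on the ambient dimension, although the constant in Lemma~\ref{lem:positive} does not.

\end{document}
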